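# On the acceleration provided by a strongly convex outer function in composite convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f(x)+g(Ax)$, where $f$ is $\rho$-strongly convex ($\rho\ge0$), $g$ is $\mu$-strongly convex with $L$-Lipschitz continuous gradient, and $\|A\|\le1$. If $A$ has a kernel, then $g\circ A$ is not strongly convex, and the optimal proximal gradient methods gain nothing from $\mu$. We show that every $\mu>0$ nevertheless permits a faster method with the same operations per iteration. For $\rho>0$ we determine the optimal linear rate for all values of the parameters. It is the rate one would have for $A=\mathrm{id}$, unless the Chebyshev rate is slower. For $\rho=0$ the optimal constant in the $O(1/N^2)$ estimate drops from $1$ to $\pi^2/32$ as soon as $\mu>0$. Both results come from one scheme, whose coefficients are read off a polygon inscribed in an ellipse.

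## 1 Introduction

This paper concerns optimization problems of the form
$$(P)\qquad \inf_{x\in\mathcal H}\ \{F(x):=f(x)+g(Ax)\}.$$
Here $A:\mathcal H\to\mathcal G$ is a continuous linear operator between real Hilbert spaces, $f$ is proper, lower semicontinuous and $\rho$-strongly convex, and $g$ is $\mu$-strongly convex with $L$-Lipschitz continuous gradient. We normalize so that $L=1$ and $\|A\|\le1$.

Boţ and Hendrich [3] analysed the double smoothing technique of [6] for $(P)$ under the standing assumptions that $g$ is strongly convex and $\operatorname{dom}f$ is bounded. For smooth $g$ they obtained the complexity $O(\frac1{\sqrt\epsilon}\ln\frac1\epsilon)$, and linear convergence if also $\rho>0$. The strong convexity of $g$ serves there to make $g^*$ smooth. Primal methods such as FISTA [2] reach these orders, even without the first logarithm, and do not use $\mu$ at all. We therefore ask: *is the strong convexity of $g$ worth anything when nothing is known about the small singular values of $A$?*

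The best available guarantees treat $g\circ A$ as a black box. For $\rho=0$ and initial distance $R$, OptISTA [9] reaches the error $(1+o(1))R^2/N^2$ after $N$ iterations, half the bound of FISTA. For $\rho>0$, Prox-ITEM and Prox-TMM [15], which extend the methods of [14, 16], contract the distance to the solution with the asymptotic factor $1-\sqrt{\rho/(1+\rho)}$. These results are optimal for black boxes.

Faster rates are known under other hypotheses. The Chebyshev iteration applies to unconstrained quadratic problems [12]. The optimized Peaceman–Rachford method of [4] uses the proximal mappings of both summands. In [11], structure-exploiting methods for smooth problems are designed numerically for given matrices.

We show that for $\rho>0$ the optimal factor is
$$r:=\max\{r_G,r_C\},\qquad r_G:=1-\sqrt{\frac{\rho+\mu}{\rho+1}},\qquad r_C:=\frac{\sqrt{1+\rho}-\sqrt\rho}{\sqrt{1+\rho}+\sqrt\rho}.\tag{1}$$
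Thus $\mu$ is added in full to $\rho$, whatever the kernel of $A$, until the Chebyshev factor $r_C$ is reached. This improves on the factor of [15] for every $\mu>0$. Once $\mu\ge3\rho$, the nonsmooth and nonquadratic problem $(P)$ is solved at the Chebyshev rate, which for small $\rho$ halves the number of iterations. For $\rho=0$ and any $\mu>0$, the optimal error is $(\frac{\pi^2}{32}+o(1))R^2/N^2$, about $3.24$ times smaller than the bound of OptISTA. Optimality is meant within the class of span methods, defined in Section 5.

Section 2 fixes the assumptions. Section 3 associates a method with every admissible polygon and proves an error estimate for it. In Section 4 we choose the polygons, and in Section 5 we give matching lower bounds. Section 6 evaluates the rates for a deblurring model.

## 2 Preliminaries and standing assumptions

We use the notation of [1]. In particular, $\operatorname{prox}_{\lambda f}(v)$ is the minimizer of $\lambda f+\frac12\|\cdot-v\|^2$.

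The *standing assumptions* are those of the introduction, with $\rho\ge0$, $0\le\mu<1$, $L=1$ and $\|A\|\le1$. Modulus zero means convexity, and $g=\frac12\|\cdot-b\|^2$ is covered by every $\mu<1$. If $L$ is arbitrary and $\|A\|\le M$, one passes to $A/M$, $f/(LM^2)$ and $g(M\,\cdot)/(LM^2)$. The moduli then become $\rho/(LM^2)$ and $\mu/L$. We put
$$f_0:=f-\tfrac\rho2\|\cdot\|^2,\qquad \nu:=\frac{\mu}{1-\mu},\qquad B:=\mathrm{id}-A^*A,\qquad \|x\|_B^2:=\langle Bx,x\rangle\ge0.$$
The function $f_0$ is convex, and
$$\operatorname{prox}_{\lambda f_0}(v)=\operatorname{prox}_{\frac{\lambda}{1-\lambda\rho}f}\Big(\frac{v}{1-\lambda\rho}\Big)\qquad\text{if }\lambda\rho<1.\tag{2}$$

The function $g-\frac\mu2\|\cdot\|^2$ is convex with $(1-\mu)$-Lipschitz continuous gradient. By [1, Theorem 18.15] it is a Moreau envelope $y\mapsto\min_z\{\tilde\psi(z)+\frac{1-\mu}2\|y-z\|^2\}$ of a proper, convex and lower semicontinuous function $\tilde\psi$. With $w=(1-\mu)z$ and $\psi(w):=\tilde\psi(z)$ this becomes
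$$g(y)=\min_{w\in\mathcal G}\Big\{\psi(w)+\frac\nu2\|w\|^2+\frac12\|y-w\|^2\Big\}.\tag{3}$$
The minimum is attained at $y-\nabla g(y)$, hence
$$v=y-\nabla g(y)\quad\Longrightarrow\quad y-(1+\nu)v\in\partial\psi(v).\tag{4}$$

We also need two elementary relations, valid for every positive semidefinite inner product. For real $\alpha,\alpha'$, and for $\gamma,\gamma'\ge0$ with $m^2\le\gamma\gamma'$,
$$\|e+\alpha'd\|^2-\|e+\alpha d\|^2=(\alpha'^2-\alpha^2)\|d\|^2+2(\alpha'-\alpha)\langle e,d\rangle,\tag{5}$$
$$\gamma'\Big\|d+\frac m{\gamma'}e\Big\|^2-\gamma\|d+e\|^2\le(\gamma'-\gamma)\|d\|^2+2(m-\gamma)\langle e,d\rangle.\tag{6}$$
Here and below $0/0:=0$.

The inner product and the norm of $\mathbb R^2$ are written $P\cdot S$ and $|P|$. For $P=(t,u)\in\mathbb R^2$, $y\in\mathcal G$ and $E=(E',E'')\in\mathcal G^2$ we set $Py:=(ty,uy)\in\mathcal G^2$ and $P\cdot E:=tE'+uE''\in\mathcal G$.

## 3 A scheme generated by a polygon

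### 3.1 Admissible polygons

Fix $N\ge1$ and $\epsilon>0$. A *polygon* is a sequence of points $P_k=(t_k,u_k)$, $k=0,\dots,N$, with
$$(1+\rho)t_k^2+u_k^2=1+\rho+\epsilon,\qquad u_k>0,\qquad 1=t_0>t_1>\dots>t_N=0.\tag{7}$$
Then $u_0=\sqrt\epsilon$, the $u_k$ increase, and $t_{k-1}u_k-u_{k-1}t_k>0$. We put $S_0:=(1,0)$ and define $S_k=(s_k,\ell_k)$, $k=1,\dots,N$, by
$$S_k\cdot P_{k-1}=S_k\cdot P_k=1.$$
Further, let $a_k:=t_{k-1}-t_k$, $b_k:=s_{k-1}-s_k$, $\Delta P_k:=P_k-P_{k-1}$ and $\Delta S_k:=S_k-S_{k-1}$. Since also $S_0\cdot P_0=1$, we have
$$\Delta S_k\cdot P_{k-1}=0,\qquad \Delta P_k\cdot S_k=0.\tag{8}$$

**Proposition 1.** *For $k=1,\dots,N$ one has $b_k>0$, $\ \ell_k-\ell_{k-1}=b_kt_{k-1}/u_{k-1}>0$ and $s_k>0$.*

*Proof.* We use induction and first show that $S_{k-1}\cdot P_k<1$. For $k=1$ this is $t_1<1$. For $k\ge2$, write the arc of the ellipse as $u=u(t)$. The function $t\mapsto s_{k-1}t+\ell_{k-1}u(t)$ is strictly concave and equals $1$ at $t_{k-2}$ and $t_{k-1}$, so it is less than $1$ at $t_k$.

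By (8), $\Delta S_k=\lambda(-u_{k-1},t_{k-1})$ for some $\lambda$, and $\Delta S_k\cdot P_k>0$ forces $\lambda>0$. This gives the first two claims. Finally, $s_ka_k=\ell_k(u_k-u_{k-1})>0$ by (8). ∎

For $S=(s,\ell)$ and $S'=(s',\ell')$ let
$$[S,S']:=1-ss'-(1-\mu)\ell\ell',\qquad\delta_k:=[S_k,S_k]=1-|S_k|^2+\mu\ell_k^2.$$
We call the polygon *admissible* if, for $k=1,\dots,N$,
$$|S_k|\le1,\tag{C1}$$
$$\frac{b_k^2}{1-s_k}\le[S_{k-1},S_k]+\sqrt{\delta_{k-1}\delta_k}.\tag{C2}$$
Condition (C1) says that the lines carrying the edges avoid the open unit disc, and it implies $\delta_k\ge0$. Only (C2) involves $\mu$. For $k=1$ it always holds, since both sides equal $b_1$.

For an admissible polygon we define
$$\gamma_k:=|P_k|^2-1=\epsilon+\rho(1-t_k^2),\qquad m_k:=P_{k-1}\cdot P_k-1,\qquad Z_k:=\tfrac12\big(|\Delta P_k|^2+\rho a_k^2\big),$$
$$\theta_k:=\min\Big\{1,\frac{[S_{k-1},S_k]+\sqrt{\delta_{k-1}\delta_k}}{b_k}\Big\},\qquad n_k:=[S_{k-1},S_k]-\theta_kb_k.$$

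**Proposition 2.** *For an admissible polygon and $k=1,\dots,N$,*
$$\frac{b_k}{1-s_k}\le\theta_k\le1,\qquad m_k^2\le\gamma_{k-1}\gamma_k,\qquad n_k^2\le\delta_{k-1}\delta_k.$$

*Proof.* The first claim follows from (C2) and $b_k\le1-s_k$. By (C1), the form $(P,P')\mapsto P\cdot P'-(S_k\cdot P)(S_k\cdot P')$ is positive semidefinite. Its Cauchy–Schwarz inequality at $P_{k-1},P_k$ is the second claim.

We always have $n_k\ge-\sqrt{\delta_{k-1}\delta_k}$, with equality if $\theta_k<1$. If $\theta_k=1$, then $n_k=(1-s_{k-1})(1+s_k)-(1-\mu)\ell_{k-1}\ell_k$, so that
$$\delta_{k-1}-n_k=(1-s_{k-1})b_k+(1-\mu)\ell_{k-1}(\ell_k-\ell_{k-1})\ge0,$$
$$\delta_k-n_k=b_k\Big(1+s_k-(1-\mu)\frac{\ell_kt_{k-1}}{u_{k-1}}\Big).$$
From $1-s_k\le1-s_kt_{k-1}=\ell_ku_{k-1}$ and $\ell_k^2\le(1-s_k)(1+s_k)$ we get $\ell_k\le u_{k-1}(1+s_k)$. Hence $\delta_k-n_k\ge0$ as well, and $n_k\le\min\{\delta_{k-1},\delta_k\}\le\sqrt{\delta_{k-1}\delta_k}$. ∎

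### 3.2 The scheme

Given an admissible polygon and $x_0\in\mathcal H$, we proceed as follows.

**Initialization.** Set $\hat x_0:=x_0$, $X_0:=0$, $w_0=\hat w_0:=0$ and $E_0:=(0,-\sqrt\epsilon\,Ax_0)$.

**For $k=1,\dots,N$** perform the gradient step
$$\begin{aligned}
y_k&:=\big((1+\nu)(1-\theta_k)-\nu(1-s_{k-1})\big)w_{k-1}-\frac{\Delta S_k\cdot E_{k-1}+(1+\nu)(n_k-\delta_{k-1})\hat w_{k-1}}{b_k},\\
v_k&:=y_k-\nabla g(y_k),\qquad z_k:=w_{k-1}+\frac{v_k-w_{k-1}}{\theta_k},\qquad w_k:=w_{k-1}+\frac{b_k}{1-s_k}(z_k-w_{k-1}),\\
\hat w_k&:=z_k+\frac{n_k}{\delta_k}(\hat w_{k-1}-z_k),\qquad E_{k-1/2}:=E_{k-1}+\Delta S_k\,z_k,
\end{aligned}\tag{9}$$
and then the proximal step
$$\begin{aligned}
c_k&:=A^*(\Delta P_k\cdot E_{k-1/2})+(\gamma_{k-1}-m_k)B\hat x_{k-1}-\rho a_kX_{k-1},\\
x_k&:=\operatorname{prox}_{(a_k/Z_k)f_0}(c_k/Z_k),\qquad X_k:=X_{k-1}+a_kx_k,\\
\hat x_k&:=x_k+\frac{m_k}{\gamma_k}(\hat x_{k-1}-x_k),\qquad E_k:=E_{k-1/2}-\Delta P_k\,Ax_k.
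\end{aligned}\tag{10}$$

**Output** $X_N$, which is a convex combination of $x_1,\dots,x_N$.

The vector $A\hat x_k$ is a linear combination of $A\hat x_{k-1}$ and $Ax_k$, and $E_N$ need not be computed. The scheme therefore evaluates each of $A$, $A^*$, $\nabla g$ and the proximal mapping $N$ times, and it stores a fixed number of vectors.

**Remark 3.** Several ingredients have precedents. Reading a gradient evaluation as an implicit step for an auxiliary function, as in (4), is in the spirit of [10]. The seminorm $\|\cdot\|_B$ and the overrelaxation are familiar from primal-dual splitting [5]. The proof below is a variant of the estimate sequence technique [13].

### 3.3 The error estimate

**Theorem 4.** *For every admissible polygon, the scheme (9)–(10) satisfies*
$$F(X_N)\le F(x)+\frac\epsilon2\|x-x_0\|^2\qquad\forall x\in\mathcal H.$$

*Proof.* Fix $x\in\operatorname{dom}f$ and $w\in\operatorname{dom}\psi$. Put $W_k:=(1-s_k)w_k$, so that $W_k=W_{k-1}+b_kz_k$. Define $\Psi_k$ by
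$$2\Psi_k:=\|E_k+P_kAx-S_kw\|^2+\rho\|X_k+t_kx\|^2+\nu\|W_k+s_kw\|^2+\gamma_k\|x-\hat x_k\|_B^2+(1+\nu)\delta_k\|w-\hat w_k\|^2.$$
Let $\Psi_{k-1/2}$ be the same expression between (9) and (10). It contains $E_{k-1/2}$, the quantities $S,s,W,\delta,\hat w$ with index $k$, and the quantities $P,t,X,\gamma,\hat x$ with index $k-1$.

*The gradient step.* Let $d:=w-z_k$. Three terms change:

- To the first we apply (5) componentwise, with $e=E_{k-1}+P_{k-1}Ax-S_{k-1}z_k$.
- To the third we apply (5) with $e=W_{k-1}+s_{k-1}z_k$.
- To the fifth we apply (6) with $e=z_k-\hat w_{k-1}$, as Proposition 2 allows.

The multiples of $\|d\|^2$ cancel, because $|S_j|^2+\nu s_j^2+(1+\nu)\delta_j=1+\nu$ for every $j$. Using (8), we obtain $\Psi_{k-1/2}-\Psi_{k-1}\le\langle\xi,d\rangle$ with
$$\xi=-\Delta S_k\cdot(E_{k-1}-S_{k-1}z_k)-\nu b_k(W_{k-1}+s_{k-1}z_k)+(1+\nu)(n_k-\delta_{k-1})(z_k-\hat w_{k-1}).$$
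Since
$$\Delta S_k\cdot S_{k-1}-\nu b_ks_{k-1}=(1+\nu)\big(\delta_{k-1}-[S_{k-1},S_k]\big),$$
the coefficient of $z_k$ in $\xi$ is $-(1+\nu)\theta_kb_k$. As $v_k=(1-\theta_k)w_{k-1}+\theta_kz_k$, the definition of $y_k$ and (4) give
$$\xi=b_k\big(y_k-(1+\nu)v_k\big)\in b_k\,\partial\psi(v_k).$$

For $k=1$ we have $\theta_1=1$ and $w_1=z_1=v_1$, so $\langle\xi,d\rangle\le b_1(\psi(w)-\psi(w_1))$. Let $k\ge2$. By Proposition 2,
$$w_k=w_{k-1}+\frac{b_k}{\theta_k(1-s_k)}(v_k-w_{k-1})$$
is a convex combination of $w_{k-1}$ and $v_k$. In particular, all $w_k$ with $k\ge1$ lie in $\operatorname{dom}\psi$. We use this convex combination, and then the subgradient inequality at $v_k$, tested at $(1-\theta_k)w_{k-1}+\theta_kw=v_k+\theta_kd$:
$$(1-s_k)\big(\psi(w_k)-\psi(w_{k-1})\big)\le\frac{b_k}{\theta_k}\big(\psi(v_k)-\psi(w_{k-1})\big)\le b_k\big(\psi(w)-\psi(w_{k-1})\big)-\langle\xi,d\rangle.$$
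Consequently, with the middle term omitted for $k=1$,
$$\Psi_{k-1/2}-\Psi_{k-1}\le b_k\psi(w)+(1-s_{k-1})\psi(w_{k-1})-(1-s_k)\psi(w_k).\tag{11}$$

*The proximal step.* Now let $d:=x-x_k$. We treat the first two terms by (5) and the fourth by (6). The parts quadratic in $d$ add up to
$$(\gamma_k-\gamma_{k-1})\big(\|Ad\|^2+\|d\|_B^2\big)+\rho(t_k^2-t_{k-1}^2)\|d\|^2=0.$$
Using (8), we obtain $\Psi_k-\Psi_{k-1/2}\le\langle\xi',d\rangle$ with
$$\xi'=A^*\big(\Delta P_k\cdot(E_{k-1/2}+P_{k-1}Ax_k)\big)-\rho a_k(X_{k-1}+t_{k-1}x_k)+(m_k-\gamma_{k-1})B(x_k-\hat x_{k-1}).$$
Here $\Delta P_k\cdot P_{k-1}=m_k-\gamma_{k-1}$ and $A^*A+B=\mathrm{id}$. Hence $x_k$ has the scalar coefficient $\Delta P_k\cdot P_{k-1}-\rho a_kt_{k-1}$. This equals $-Z_k$, because $|P_j|^2+\rho t_j^2$ does not depend on $j$. Thus $\xi'=c_k-Z_kx_k\in a_k\partial f_0(x_k)$, and
$$\Psi_k-\Psi_{k-1/2}\le a_k\big(f_0(x)-f_0(x_k)\big).\tag{12}$$

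*Summation.* We add (11) and (12) over $k$, using $\sum a_k=1$ and $\sum b_k=1-s_N$, and add $s_N\psi(w)$ to both sides. With $\tilde w:=(1-s_N)w_N+s_Nw$, convexity yields
$$f_0(X_N)+\psi(\tilde w)+\Psi_N\le f_0(x)+\psi(w)+\Psi_0.\tag{13}$$
The first component of $E_N$ is $AX_N-W_N$, and $t_N=0$. Therefore
$$2\Psi_N\ge\|AX_N-\tilde w\|^2+\rho\|X_N\|^2+\nu\|\tilde w\|^2,$$
and by (3) the left-hand side of (13) is at least $F(X_N)$. On the other hand,
$$2\Psi_0=\|Ax-w\|^2+\rho\|x\|^2+\nu\|w\|^2+\epsilon\|x-x_0\|^2.$$
Minimizing the right-hand side of (13) over $w$ completes the proof. ∎

## 4 Convergence rates

It remains to find admissible polygons with small $\epsilon$.

### 4.1 The case of a strongly convex $f$

**Theorem 5.** *Let $\rho>0$ and let $r$ be given by (1). For every $N\ge1$ there is an admissible polygon for which*
$$F(X_N)\le F(x)+\frac{2(1+\rho)\,r^{2N}}{(1-r^{2N})^2}\,\|x-x_0\|^2\qquad\forall x\in\mathcal H.$$
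*Each step (10) then requires one evaluation of a proximal mapping of $f$.*

*Proof.* Put $\eta:=-\ln r$, $\kappa:=\coth(N\eta)>1$, $\tau_k:=(N-k)\eta$ and $\sigma_k:=\tau_k+\eta/2$. The points
$$P_k:=\kappa\Big(\tanh\tau_k,\ \frac{\sqrt{1+\rho}}{\cosh\tau_k}\Big)$$
satisfy (7) with $\epsilon=(1+\rho)/\sinh^2(N\eta)$, and $\epsilon/2$ is the claimed constant. By the addition formula for $\cosh$,
$$S_k=\frac1\kappa\Big(\tanh\sigma_k,\ \frac{\cosh(\eta/2)}{\sqrt{1+\rho}\,\cosh\sigma_k}\Big),\qquad k\ge1.$$
The inequality $r\ge r_C$ is equivalent to $\cosh^2(\eta/2)\le1+\rho$, which gives (C1).

Let $q:=(\rho+\mu)/(1+\rho)$. Since $\kappa>1$, we have for $i,j\ge1$
$$\kappa^2[S_i,S_j]\ge\frac{\cosh(\sigma_i-\sigma_j)-(1-q)\cosh^2(\eta/2)}{\cosh\sigma_i\cosh\sigma_j}\ge0.$$
For $k\ge2$ it follows that
$$\kappa^2\Big([S_{k-1},S_k]+\sqrt{\delta_{k-1}\delta_k}\Big)\ge\frac{2q\cosh^2(\eta/2)}{\cosh\sigma_{k-1}\cosh\sigma_k}.$$
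Moreover,
$$\kappa b_k=\frac{\sinh\eta}{\cosh\sigma_{k-1}\cosh\sigma_k},\qquad 1-s_k\ge\frac{e^{-\sigma_k}}{\cosh\sigma_k},\qquad\frac{e^{\sigma_k}}{\cosh\sigma_{k-1}}\le2e^{-\eta},$$
so that
$$\frac{\kappa^2b_k^2}{1-s_k}\le\frac{2e^{-\eta}\sinh^2\eta}{\cosh\sigma_{k-1}\cosh\sigma_k}=\frac{2(1-r)^2\cosh^2(\eta/2)}{\cosh\sigma_{k-1}\cosh\sigma_k}.$$
The inequality $r\ge r_G$ means $(1-r)^2\le q$, which gives (C2). The estimate now follows from Theorem 4.

Finally,
$$Z_k=\frac{\kappa^2(1+\rho)(\cosh\eta-1)}{\cosh\tau_{k-1}\cosh\tau_k},\qquad a_k=\frac{\kappa\sinh\eta}{\cosh\tau_{k-1}\cosh\tau_k},\qquad\frac{Z_k}{a_k}=\kappa(1+\rho)\frac{1-r}{1+r}.$$
With $\omega:=\sqrt{\rho/(1+\rho)}$ we have $r\le1-\omega$, hence $\frac{1-r}{1+r}\ge\frac{\omega}{2-\omega}\ge\omega^2$. Thus $Z_k/a_k>\rho$, and (2) applies. ∎

**Remark 6.** Since $1-r_C\le\sqrt{4\rho/(1+\rho)}$, we have $r=r_C$ whenever $\mu\ge3\rho$.

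The factor $r$ can also be reached without fixing $N$ in advance. By strong convexity, the solution $x^*$ satisfies $\|X_N-x^*\|\le Cr^N\|x_0-x^*\|$ with $C$ independent of $N$. If one restarts with $N=1,2,3,\dots$, the latest output after $n$ iterations in total lies within $r^{\,n-O(\sqrt n)}\|x_0-x^*\|$ of $x^*$.

### 4.2 The case of a merely convex $f$

**Theorem 7.** *Let $\rho=0$, $\mu>0$ and $N\ge1$. Put $K:=0$ if $\mu\ge\frac5{32}$, and $K:=\min\{N,\lceil3/\sqrt\mu\,\rceil\}$ otherwise. There is an admissible polygon for which*
$$F(X_N)\le F(x)+\frac12\tan^2\Big(\frac{\pi}{4N-2K+2}\Big)\|x-x_0\|^2\qquad\forall x\in\mathcal H.$$

*Proof.* Let $\varphi:=\pi/(4N-2K+2)$ and $T:=\tan\varphi$. Put $h_k:=\varphi/2$ for $k\le K$ and $h_k:=\varphi$ for $k>K$. Let $\alpha_0:=\varphi$ and $\alpha_k:=\alpha_{k-1}+2h_k$, so that $\alpha_N=\pi/2$. We take
$$P_k:=\frac{(\cos\alpha_k,\sin\alpha_k)}{\cos\varphi},\qquad\text{which gives}\qquad S_k=\frac{\cos\varphi}{\cos h_k}\big(\cos(\alpha_k-h_k),\sin(\alpha_k-h_k)\big)\quad(k\ge1).$$
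This is a polygon with $\epsilon=T^2$, and (C1) holds because $h_k\le\varphi$. We verify (C2) for $k\ge2$.

*The case $K>0$.* Write $\alpha:=\alpha_{k-1}$, $p:=\tan h_{k-1}$ and $p':=\tan h_k$. In the orthonormal basis $(\cos\alpha,\sin\alpha)$, $(-\sin\alpha,\cos\alpha)$, the points $S_{k-1}$ and $S_k$ have the coordinates $(1,-p)\cos\varphi$ and $(1,p')\cos\varphi$. Hence $b_k=(p+p')\cos\varphi\sin\alpha$ and $s_k\le\cos\alpha$, so
$$\frac{b_k^2}{1-s_k}\le2(p+p')^2\cos^2\varphi.$$
By the Cauchy–Schwarz inequality applied to $\delta_j=(1-|S_j|^2)+\mu\ell_j^2$, the right-hand side of (C2) is at least
$$\Big(T^2+pp'+\sqrt{(T^2-p^2)(T^2-p'^2)}\Big)\cos^2\varphi+2\mu\ell_{k-1}\ell_k.$$

If $k\le K$, then $p=p'\le T/2$. The bracket equals $2T^2$, and (C2) follows.

If $k>K$, then $p\le p'=T$ and $2(p+T)^2-T^2-pT\le6T^2$. As the $\ell_j$ increase, it suffices to show that $\mu\ell_K^2\ge3\sin^2\varphi$. In this case $K=\lceil3/\sqrt\mu\,\rceil\ge4$ and $N\ge K+1$, so $\varphi\le\pi/14$. Therefore
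$$\ell_K\ge\cos\varphi\,\sin(K\varphi)\ge\frac2\pi K\varphi\cos\varphi\ge\frac{K\varphi}{\sqrt3},$$
and $\mu\ell_K^2\ge3\varphi^2$, as required.

*The case $K=0$.* Now $S_k=(\cos2k\varphi,\sin2k\varphi)$, and (C2) reads
$$\frac{\sin^2\varphi\,\sin^2((2k-1)\varphi)}{\sin^2(k\varphi)}\le\sin^2\varphi+\mu\sin((2k-2)\varphi)\sin(2k\varphi).$$
By the identity $\sin^2a-\sin^2b=\sin(a-b)\sin(a+b)$, this is equivalent to
$$\mu\ge\mu_k:=\frac{\sin^2\varphi}{2\sin^2(k\varphi)}\Big(1+\frac{\tan((k-1)\varphi)}{\tan(2k\varphi)}\Big).$$
For $3\le k\le N$ we have $\varphi\le\pi/14$, and the bracket is at most $3/2$. Hence $\mu_k\le\frac34(3-4\sin^2\varphi)^{-2}<\frac1{10}$. For $k=2$, put $c:=\cos^2\varphi>\frac9{10}$. Then
$$\mu_2=\frac{16c^2-12c+1}{32c^2(2c-1)}=\frac5{32}-\frac{(1-c)^2(10c-1)}{32c^2(2c-1)}\le\frac5{32}.$$

In both cases Theorem 4 gives the claim. ∎

## 5 Optimality of the rates

A *span method* keeps a subspace of $\mathcal H$ and a subspace of $\mathcal G$, both initially $\{0\}$. In each step it applies one of $A$, $A^*$, $\nabla g$ and $\operatorname{prox}_{\lambda f}$ (with any $\lambda>0$) to an element of the appropriate subspace and adjoins the result. It finally returns an element of the first subspace. Its choices depend deterministically on $N,\rho,\mu$ and on the earlier results. For $x_0=0$, the methods of Section 4 and of [2, 9, 15] are span methods.

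Let $\mathcal E_N(\rho,\mu)$ be the infimum, over span methods using each of the four operations at most $N$ times, of the worst value of $F(\text{output})-\min F$. The worst case is taken over all problems that satisfy the standing assumptions and have a solution of norm at most $1$. Passing to $f(R\,\cdot)/R^2$ and $g(R\,\cdot)/R^2$ preserves the assumptions, so an example with a solution of norm $R$ counts with its error divided by $R^2$.

We use two published lower bounds. They hold, in sufficiently high dimension, for every deterministic method that starts at $0$ and evaluates a function $\phi$ and its gradient $N$ times. Denote the output by $\bar x$.

- **Drori [7].** For every $L'>0$ there is a convex $\phi$ with $L'$-Lipschitz continuous gradient and a minimizer of norm at most $1$ such that $\phi(\bar x)-\min\phi\ge L'\beta_N$. The numbers $\beta_N$ depend only on $N$, and $N^2\beta_N\to1$.
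- **Drori and Taylor [8, Corollary 4]; see also [15, Theorem 2.3 and Lemma 3.6].** For $0<q<1$ and $L'>0$ there is a $qL'$-strongly convex $\phi$ with $L'$-Lipschitz continuous gradient and minimizer $x^*$ of norm at most $1$ such that $\|\bar x-x^*\|^2\ge\beta_N(q)$. Here $\beta_N(q)^{1/(2N)}\to1-\sqrt q$.

We also use the usual chain argument [13]. Let $\mathcal H=\mathcal G$ have an orthonormal basis $e_0,e_1,\dots$, and let $V_k:=\operatorname{span}\{e_0,\dots,e_{k-1}\}$. Call $(P)$ a *chain* if $A$ is lower bidiagonal, $g=\frac12\|\cdot-b\|^2$ with $b\in V_1$, and the proximal mappings of $f$ preserve every $V_k$. By induction, after $k$ applications of $A^*$ the two subspaces of a span method lie in $V_k$ and $V_{k+1}$, respectively. The output therefore lies in $V_N$.

**Proposition 8.** *For all $N\ge1$ and $0\le\mu<1$ one has $\mathcal E_N(0,\mu)\ge\frac12\tan^2\frac\pi{4N+2}$.*

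*Proof.* Let $\varphi:=\pi/(4N+2)$ and $\chi_k:=\sqrt{\sin((2k+1)\varphi)/\sin((2k-1)\varphi)}$. Define a symmetric matrix $H$, indexed by $0,\dots,N$, through
$$z^THz=\sum_{k=1}^N(\chi_kz_{k-1}-\chi_k^{-1}z_k)^2.$$
It is tridiagonal, with off-diagonal entries $-1$ and diagonal
$$(1+2\cos2\varphi,\ 2\cos2\varphi,\ \dots,\ 2\cos2\varphi,\ \cos2\varphi).$$
Fix $\zeta\in(0,1)$. Let $d_j>0$ be such that $d_j^2$ is the sum of the absolute values in row $j$ of $H$, increased by $\zeta^2$ for $j=0$. For $x\in\mathbb R^{N+1}$ write $z_j:=x_j/d_j$ and put
$$(Ax)_0:=\zeta z_0,\qquad(Ax)_k:=\chi_kz_{k-1}-\chi_k^{-1}z_k\quad(1\le k\le N).$$
Since $2|z_{k-1}z_k|\le z_{k-1}^2+z_k^2$, we have $\|A\|\le1$. Let $g:=\frac12\|\cdot-\frac4\zeta e_0\|^2$, and let $f$ be the indicator function of $\prod_j[0,d_j]$. This problem is a chain. Up to a constant, its objective on $z\in[0,1]^{N+1}$ is
$$\tfrac12z^THz+\tfrac12\zeta^2z_0^2-4z_0.$$

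At $z=\mathbf 1$ all partial derivatives are negative. Hence $x^*=(d_j)_j$ is optimal, and
$$\|x^*\|^2=\operatorname{tr}H+2N+\zeta^2=(4N+2)\cos^2\varphi+\zeta^2,\qquad\mathbf 1^TH\mathbf 1=2-(4N+2)\sin^2\varphi.$$
The point $\bar z_j:=\cos((2j+1)\varphi)/\cos\varphi$ lies in $[0,1]^{N+1}$. It satisfies $\bar z_0=1$, $\bar z_N=0$, $(H\bar z)_0=2$ and $(H\bar z)_j=0$ for $0<j<N$. It therefore minimizes the objective under the additional constraint $z_N=0$, and $\bar z^TH\bar z=2$.

Thus every point of $V_N$ has error at least $(2N+1)\sin^2\varphi$. We divide by $\|x^*\|^2$ and let $\zeta\to0$. ∎

**Theorem 9.** *Let $0\le\mu<1$.*

*(a) If $\rho>0$, then $\displaystyle\lim_{N\to\infty}\mathcal E_N(\rho,\mu)^{1/(2N)}=\max\{r_G,r_C\}$.*

*(b) The limit $\displaystyle\lim_{N\to\infty}N^2\mathcal E_N(0,\mu)$ equals $1$ if $\mu=0$, and $\pi^2/32$ if $\mu>0$.*

*(c) If $\mu\ge\frac5{32}$, then $\mathcal E_N(0,\mu)=\frac12\tan^2\frac\pi{4N+2}$ for every $N\ge1$.*

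*Proof.* (a) The upper bound is Theorem 5. For both lower bounds we take $f=\frac\rho2\|\cdot\|^2$ and use $F(\bar x)-\min F\ge\frac\rho2\|\bar x-x^*\|^2$.

First let $A=\mathrm{id}$ and $g=\phi-f$, where $\phi$ is $(\rho+\mu)$-strongly convex with $(1+\rho)$-Lipschitz continuous gradient. A span method is then a method for $\phi$ with $N$ gradient evaluations. The bound of Drori and Taylor gives $\mathcal E_N(\rho,\mu)\ge\frac\rho2\beta_N\big(\frac{\rho+\mu}{\rho+1}\big)$, which yields $r_G$.

Next take Nesterov's chain [13] in $\ell^2$, namely $(Ax)_j=\frac12(x_j-x_{j-1})$ with $x_{-1}:=0$, and $b=\frac12e_0$. Since $r_C+r_C^{-1}=2+4\rho$, its solution is $x_j^*=r_C^{\,j+1}$. The distance from $x^*$ to $V_N$ is $r_C^N\|x^*\|$, so $\mathcal E_N(\rho,\mu)\ge\frac\rho2r_C^{2N}$.

(b), (c) For $\mu>0$, combine Theorem 7 with Proposition 8. The case $\mu=0$ is known: Drori's bound, with $A=\mathrm{id}$ and $f=0$, and the OptISTA estimate [9, Theorem 1] give $\beta_N\le\mathcal E_N(0,0)\le(N+1)^{-2}$. ∎

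**Remark 10.** Theorem 7 attains the bound of Proposition 8 with a delay of at most $\frac12\lceil3/\sqrt\mu\,\rceil$ iterations. A delay of this order is necessary.

To see this, take $A=\mathrm{id}$, $f=0$ and $g=\phi+\frac\mu2\|\cdot\|^2$, with $\phi$ as in Drori's bound for $L'=1-\mu$. The minimizer of $g$ has norm at most $1$, and $\min g\le\min\phi+\frac\mu2$. Hence
$$\mathcal E_N(0,\mu)\ge(1-\mu)\beta_N-\frac\mu2.$$
For $N=\lfloor\mu^{-1/2}\rfloor$ and $\mu\to0$ the right-hand side is $(\frac12+o(1))N^{-2}$. So if $\mathcal E_N(0,\mu)\le\frac12\tan^2\frac{\pi}{4(N-D)+2}$ holds for all $N>D$, then $D\ge(1-\frac\pi4-o(1))\mu^{-1/2}$.

## 6 An example in image processing

The second deblurring model in [3] has $\|A\|=1$, $g=\|\cdot-b\|^2$ and $f=\lambda(\|\cdot\|^2+\|\cdot\|_1)$ on $[0,1]^n$, with $\lambda=2\cdot10^{-5}$. After normalization, $\rho=2\cdot10^{-5}$. The table shows how many iterations each guarantee asymptotically requires to reduce its error measure by a factor of $10$. The figures are computed from the bounds and are not experimental.

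| Method | Error measure | Iterations |
|---|---|---|
| Double smoothing [3] | dual objective gap | 515 |
| Prox-ITEM [15] | squared distance | 257 |
| Theorem 5 | objective gap and squared distance | 129 |

The last figure does not depend on $g$ being quadratic. By Remark 6 it holds for every convex data term with $L=2$ and condition number at most $16000$. For instance, one may take $1-10^{-4}$ times a Huber loss with $L=2$, plus $10^{-4}\|\cdot-b\|^2$.

## 7 Conclusions

The strong convexity of $g$ improves the optimal rate for $(P)$, although it need not give $g\circ A$ any strong convexity. For strongly convex $f$, the optimal factor is the larger of two: the black-box factor for $A=\mathrm{id}$ and the Chebyshev factor. For convex $f$, every positive modulus lowers the optimal constant from $1$ to $\pi^2/32$, after a delay of order $\sqrt{L/\mu}$. We have not determined $\mathcal E_N$ exactly for finite $N$ when $\rho>0$ or $0<\mu<\frac5{32}$, and we do not claim that the threshold $\frac5{32}$ is sharp.
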